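# Generalization for One-Counter MDPs: With Fixed Control, Inductive Frames Are Polylogarithmic in Counter Range and Runtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrIC3 bounds reachability probabilities by assembling inductive frames from guarded polynomials. We ask when small frames of this kind exist. Consider an MDP with $q$ control states and one counter in $\{0,\dots,N\}$ that can be incremented, decremented, reset, and compared with $g$ constants. Assume that it terminates within $T$ expected steps from every state under every scheduler. We prove that every threshold exceeding the maximal reachability probability by $\varepsilon$ has an inductive frame made of $(qg\log(NT/\varepsilon)/\varepsilon)^{O(q^3)}$ polynomials of degree $O(\log(T/\varepsilon))$, each guarded by a control state and an arithmetic progression. The transition probabilities are arbitrary. In contrast, linear polynomials can require $\Omega(N)$ guards, the dependence on $T$ cannot be dropped, and the bound fails for two counters.

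## 1 Introduction

*PrIC3.* Batz et al. [3] lifted IC3 to Markov decision processes (MDPs). Their algorithm proves that bad states are reached with probability at most $\lambda$ by constructing an *inductive frame*, a map from states to probabilities that the Bellman operator does not increase. It scales through *generalization*: one program variable is dropped, and the frame is bounded by a linear, polynomial, or piecewise linear function of that variable. This handles a chain with $10^{12}$ states in seconds. Yet each variant also fails on far smaller models, and none of them dominates.

*One-counter MDPs.* When generalization fails, either the search missed a small frame or no small frame exists. Since generalization interpolates along one variable, the first class in which to tell these cases apart consists of programs with one large variable and a small finite control. It contains the Chain and Double Chain benchmarks of [3], as well as controlled queues and gambling processes, whose counters move in both directions.

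*Towards a theory of generalization.* We ask *whether interpolation along the counter can always make frames exponentially smaller than the state space*. For a fixed number of control states and comparisons, constant wiggle room $\varepsilon$, and expected runtime polynomial in the counter range $N$, the answer is yes. Polylogarithmically many polynomials of logarithmic degree suffice, provided that guards may restrict the counter to an interval and a residue class (Thm. 1). For fixed control, we also obtain an approximation algorithm whose running time is polynomial in the input length, $1/\varepsilon$, and the logarithm of a given runtime bound, with $N$ written in binary (Thm. 2). Three lower bounds delimit the result (Thm. 3).

*Challenge 1 (Inductivity is fragile).* A good approximation of the reachability probabilities need not be inductive. Local errors add up over $T$ steps, so direct interpolation would need accuracy about $\varepsilon/T$, even where the optimal action keeps switching. We instead average *shifted copies* of an inductive function. Away from the compared constants, this preserves inductivity and produces a very smooth function. △

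*Challenge 2 (Which shifts are harmless?).* The probabilities may depend on residues of the counter, and tiny transition probabilities introduce arbitrary length scales. We show that, at distance $L$ from all compared constants, every shift up to $L/\mathrm{polylog}$ is harmless if it is a multiple of one polylogarithmic modulus. △

*Challenge 3 (Seams).* The averaging radius must shrink near the compared constants, so different averages have to be glued together. A scheduler may cross the seams very often, and we cannot pay a fixed price per crossing. We make the price proportional to the fluctuation of the reachability probability near the seam. A single concave rescaling then pays for all crossings. △

*Structure of this paper.* Sect. 2 states the problem and the main theorem. Sect. 3 analyzes shifts (Chall. 2). Sect. 4 constructs the frame (Challs. 1 and 3). Sect. 5 gives the algorithm, and Sect. 6 the lower bounds.

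**Related Work.**

*Property directed reachability.* Lattice-theoretic successors of PrIC3 [9,10] provide general algorithms and heuristics. Our concern is the size of the frames that such algorithms must eventually produce.

*Invariant synthesis.* Piecewise linear invariants are synthesized in [4], and piecewise bounds via $k$-induction in [14]. The authors of [4] leave open whether their failures stem from the templates or from programs unsuited to piecewise linear invariants. Thm. 3(a) gives a program, different from their benchmarks, for which the latter provably holds.

*Counters.* For unbounded one-counter MDPs, termination values can be approximated in exponential time [5]. Ajdarów et al. [1] compress the Markov chain induced by a given interval strategy. A frame must instead bound all schedulers. Finite-horizon MDPs correspond to monotone counters, and computing exactly optimal actions for a binary horizon is EXPTIME-complete when the control is part of the input [2]. We know of no earlier bound on frame size that is sublinear in $N$ for the class studied here.

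*Borrowed techniques.* Averaging shifted supersolutions of Bellman equations is due to Krylov [11]. Solving locally and gluing by minima comes from Perron's method. Geometric meshes with logarithmic degree are standard in $hp$ finite elements. Lem. 2 is a variant of the entropy bound on the variation of martingales, cf. [12].

## 2 Problem Statement

**Definition 1 (One-counter MDPs).** A *one-counter MDP* has the states $(Q\times\{0,\dots,N\})\cup\{\mathsf{bad},\mathsf{safe}\}$, where $|Q|=q$ and $N\ge2$. The states $\mathsf{bad}$ and $\mathsf{safe}$ are *terminal*. Every other state $(i,n)$ has a finite nonempty set of actions. An action is a probability distribution over

- *moves* $(i',e)\in Q\times\{-1,0,1\}$, which lead to $(i',n+e)$ and must stay in range, and
- *jumps* to a state in the set of *targets* $E=\{\mathsf{bad},\mathsf{safe}\}\cup(Q\times\{0\})$.

There are $g$ counter values called *breakpoints*, among them $0$, $1$, $N$, and the counter value of the initial state $s_I$. The values strictly between two consecutive breakpoints form a *zone*. Within a zone, the actions at $(i,n)$ depend on $i$ only. △

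We assume throughout that *from every state and under every scheduler, the expected number of steps until a terminal state is at most $T$*, where $T\ge1$. In particular, no scheduler can avoid the terminal states forever.

Let $V(s)$ be the maximal probability of reaching $\mathsf{bad}$ from $s$. For a real function $f$ and a nonterminal state $s$, the *Bellman operator* is
$$(\Phi f)(s)=\max_a\sum_{s'}P(s,a,s')f(s').$$

**Definition 2 (Clauses and proofs).** A *clause* $(i,A,p)$ consists of a control state $i$, an arithmetic progression $A\subseteq\{0,\dots,N\}$, and a univariate polynomial $p$. A set of clauses defines the *frame* $F$ with $F(\mathsf{bad})=1$, $F(\mathsf{safe})=0$, and
$$F(i,n)=\min\bigl(\{1\}\cup\{p(n): (i,A,p)\text{ is a clause and }n\in A\}\bigr).$$
The set *proves* $\lambda$ if $F\ge0$, $F(s_I)\le\lambda$, and $\Phi F\le F$ at all nonterminal states. Its *size* is the sum of $\deg p+1$ over its clauses. △

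Such a frame satisfies $V\le F$. Clauses are the constraints that generalization adds in [3, Sect. 6.2], with guards extended by intervals and residues. Our question reads:

> Given a one-counter MDP and $\varepsilon\in(0,\tfrac12]$, how large must a proof of the threshold $V(s_I)+\varepsilon$ be?

*Example 1.* After merging their terminal states, Chain and Double Chain [3] are one-counter MDPs with $q\le2$, $g=3$, and $T=O(N)$. Listing $V$ state by state takes order $N$ clauses. △

Put $\Gamma=qg\log_2(NT/\varepsilon)/\varepsilon$. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1 (Small frames).** *For every one-counter MDP with runtime bound $T$, the threshold $V(s_I)+\varepsilon$ is proved by $\Gamma^{O(q^3)}$ clauses of degree $O(\log(T/\varepsilon))$. Their coefficients are rationals of bit length $\Gamma^{O(1)}$.*

## 3 Shifting the Counter

### 3.1 Slack and Windows

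We say that $f$ has *slack* $\zeta$ at $s$ if $f(s)\ge(\Phi f)(s)+\zeta$. For $x=(i,n)$ with $n\geq 1$, write $x+h=(i,n+h)$. Targets are not shifted: $t+h=t$ for $t\in E$.

**Lemma 1.**

1. *(Averaging.) Convex combinations of functions have the corresponding convex combination of their slacks.*
2. *(Lowering.) Slack at $s$ is preserved if $f$ is decreased at states other than $s$.*
3. *(Shifting.) If $x$ and $x+h$ lie in the same zone, then $\Phi(f(\cdot+h))(x)=(\Phi f)(x+h)$.*
4. *(Comparison.) Let $X$ be a set of nonterminal states on which $f\ge\Phi f$ and $f'=\Phi f'$. If $f'\le f$ at all successors of $X$ outside $X$, then $f'\le f$ on $X$.*

*Proof.* The first three items follow from the definitions. For the last, play actions that attain $\Phi f'$. Then $f'-f$ is a bounded submartingale until the run leaves $X$, which happens almost surely. ∎

A *window* with center $z$ and radius $L$ is a set $W=\{(i,n):|n-z|<L\}$ such that $[z-L,z+L]$ lies in one zone. Its *exits* are $\partial W=(Q\times\{z-L,z+L\})\cup E$, so $|\partial W|=3q+2$. For $x=(i,n)$ we write $\|x\|=|n-z|$.

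For $u\colon\partial W\to\mathbb R$ and $x\in W\cup\partial W$, let $\mathrm{Sol}(u)(x)$ be the maximal expected value of $u$ at the first exit visited from $x$. As exits are reached almost surely, $\mathrm{Sol}(u)$ satisfies $f=\Phi f$ on $W$, and one memoryless scheduler attains it from all states [13].

### 3.2 The Shift Lemma

We need a bound on the variation of a submartingale that is relative to its mean. It is proved in App. A.1.

**Lemma 2.** *If $Y_0,\dots,Y_k$ is a submartingale with values in $[\theta,5]$, where $0<\theta\le1$, then*
$$\sum_{t=1}^k\mathbb E|Y_t-Y_{t-1}|\le2\sqrt{k\ln(5/\theta)}\;\mathbb E Y_k .$$

The next lemma is the core of the paper. A small *relative* increase of the exit values pays for all moderate shifts along a suitable modulus.

**Lemma 3 (Shift lemma).** *For $\theta,\delta\in(0,1]$ there are integers*
$$M=\bigl(2q\log_2(2/\theta)/\delta\bigr)^{O(q^2)},\qquad \Lambda=\bigl(2q\log_2(N/\theta)/\delta\bigr)^{O(1)}$$
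*with the following property. Let $W$ be a window of radius $L\ge(4q+2)M$. Let $u,b\colon\partial W\to\mathbb R$ satisfy $|u|\le b$ and $\theta\le b\le1$. Then there is a modulus $m\in\{1,\dots,M\}$ such that*
$$\mathrm{Sol}(u)(x)\le\mathrm{Sol}(u+\delta b)(x-h)$$
*whenever $\|x\|\le L/4$, $h\in m\mathbb Z$, and $|h|\le L/\Lambda$.*

*Proof.* Write $U^\mu=\mathrm{Sol}(u+\mu b)$ for $\mu\in[0,1]$. These functions increase with $\mu$ and take values in $[-2,2]$.

**Short shifts are harmless.** Let $\alpha=\delta/(4q)$ and $\mu_l=\delta/2+l\alpha$ for $0\le l\le2q$. Evaluate $u+\mu_{l+1}b$ under a scheduler that is optimal for $U^{\mu_l}$. Since $|u+\mu_lb|\le2b$, we get
$$U^{\mu_{l+1}}\ge U^{\mu_l}+\alpha\max\bigl(\theta,|U^{\mu_l}|/2\bigr).\tag{1}$$

Partition $[-2\theta,2\theta]$ into cells of length at most $\alpha\theta$, and the rest of $[-2,2]$ into geometric cells of ratio at most $1+\alpha/2$. This takes $C=O(\alpha^{-1}\log(2/\theta))$ cells. Any $v,v'$ in one cell satisfy $|v-v'|\le\alpha\max(\theta,|v|/2)$.

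Set $M=C^{4q^2}$. For each $k\in\{0,\dots,M\}$, record the cells of the $4q^2$ numbers
$$U^{\mu_l}\bigl(i,\,z\pm(L-M)+k\bigr),\qquad i\in Q,\quad 0\le l<2q .$$
Two values $k<k'$ have the same record. Put $m=k'-k$. By (1), the inequalities
$$U^{\mu_l}(x+m)\le U^{\mu_{l+1}}(x),\qquad U^{\mu_l}(x)\le U^{\mu_{l+1}}(x+m)$$
hold at the two counter values $z\pm(L-M)+k$. They also hold at the targets. By shifting and comparison, they hold at all counter values in between. Hence $U^{\mu_l}(x)\le U^{\mu_{l+1}}(x\pm m)$ for $\|x\|\le L-2M$. Chaining at most $2q$ of these inequalities and using $L\ge(4q+2)M$ gives
$$U^{\delta/2}(x)\le U^\delta(x-h)\qquad\text{for }\|x\|\le L/2,\ h\in m\mathbb Z,\ |h|\le2qm.\tag{2}$$

**Measuring long shifts.** Choose the parameters
$$K=\lceil4q\ln N\rceil,\qquad \nu=\bigl\lceil(2q+1)\ln(5/\theta)\,(96K/\delta)^2\bigr\rceil,\qquad J=2K+\Bigl\lceil\log_2\frac{16}{\theta\delta}\Bigr\rceil,$$
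and put $\Lambda=8\nu J$, $H=L/\Lambda$, and $\rho=2\nu H$. Then
$$\kappa:=2\sqrt{(2q+1)\ln(5/\theta)/\nu}\le\delta/(48K).$$

Fix a memoryless scheduler $\sigma$ that is optimal for $U^0$. Let $w(x)$ be the expected value of $b$ at the first exit under $\sigma$, and let $\bar U=U^0+\frac\delta2w$. Under $\sigma$, both $w$ and $\bar U$ are martingales until the first exit. Moreover, $\theta\le w\le1$ and $|\bar U|\le2w$.

For $h\in m\mathbb Z$ with $|h|\le H$, define
$$D_h(x)=\max\bigl(0,\ \bar U(x)-U^\delta(x-h)\bigr)$$
on the targets and on the states with $\|x\|\le L/2$. We have $D_h\le4$. Also $D_h=0$ on the targets, and $D_h=0$ everywhere if $|h|\le2qm$, by (2) and $\bar U\le U^{\delta/2}$. By shifting, $U^\delta(\cdot-h)$ is a supermartingale under *every* scheduler. Thus $D_h$ is a submartingale under $\sigma$ within this range, up to the first jump.

For $r\le L/2$ and $\bar h\le H$, let
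$$\omega(r,\bar h)=\max\{D_h(x)/w(x):\ \|x\|\le r,\ h\in m\mathbb Z,\ |h|\le\bar h\}.$$
The lemma follows once we show $\omega(L/4,H)\le\delta/2$.

**Long shifts reduce to shorter ones.** Suppose $r+\rho\le L/2$. Abbreviate
$$\omega'=\omega\bigl(r+\rho,(1-\tfrac1{4q})\bar h\bigr),\qquad\omega''=\omega(r+\rho,\bar h).$$
We claim that
$$\omega(r,\bar h)\le\omega'+\kappa(10+2\omega'').\tag{3}$$

Fix $x=(i,n)$ with $\|x\|\le r$ and $h\in m\mathbb Z$ with $2qm<|h|\le\bar h$. Let $a$ be the largest multiple of $m$ with $2qa\le|h|$. Then $a\ge|h|/(4q)$.

Run $\sigma$ from $x$. For $0\le t\le(2q+1)\nu$, let $X_t$ be the state at the first moment at which either the counter has distance $ta$ from $n$ or a jump has occurred. Every $X_t$ is a target or satisfies $\|X_t\|\le r+\rho$. Split the indices $t\ge1$ into $\nu$ consecutive blocks of length $2q+1$. For a block $\mathcal B$, put
$$\mathrm{var}_{\mathcal B}(f)=\sum_{t\in\mathcal B}|f(X_t)-f(X_{t-1})|.$$
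If $e$ is the last index of $\mathcal B$, then on every run
$$D_h(X_e)\le\omega'w(X_e)+\mathrm{var}_{\mathcal B}(D_h)+\omega'\mathrm{var}_{\mathcal B}(w)+\mathrm{var}_{\mathcal B}(\bar U).\tag{4}$$

This is trivial if $X_e$ is a target. Otherwise, two of the block's $2q+1$ states have the same control state and lie on the same side of $n$. Their counters differ by some $a'\in\{a,2a,\dots,2qa\}$. Name them $y,y'$ so that $y'=y-\mathrm{sign}(h)a'$, and put $h'=h-\mathrm{sign}(h)a'$. Then
$$y-h=y'-h',\qquad h'\in m\mathbb Z,\qquad|h'|\le(1-\tfrac1{4q})|h|.$$
Therefore
$$D_h(y)\le D_{h'}(y')+|\bar U(y)-\bar U(y')|\le\omega'w(y')+\mathrm{var}_{\mathcal B}(\bar U).$$
Replacing $D_h(y)$ by $D_h(X_e)$ and $w(y')$ by $w(X_e)$ costs at most the corresponding variations. This proves (4).

By optional stopping, $\mathbb ED_h(X_e)\ge D_h(x)$ and $\mathbb Ew(X_e)=w(x)$. Apply Lem. 2 along the whole sequence $(X_t)$ to $w$, to $\bar U+3w$, and to $D_h+w$. All three take values in $[\theta,5]$. Their final means are at most $w(x)$, $5w(x)$, and $(\omega''+1)w(x)$. By the triangle inequality, the expected total variations of $w$, $\bar U$, and $D_h$ are at most
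$$\kappa\nu\,w(x),\qquad8\kappa\nu\,w(x),\qquad(\omega''+2)\kappa\nu\,w(x).$$
Take expectations in (4), average over the $\nu$ blocks, and use $\omega'\le\omega''$. This proves (3).

**Solving the recursion.** Put $r_j=L/2-j\rho$ and $\bar h_k=(1-\frac1{4q})^{K-k}H$. We show by induction on $j\le J$ that, for $0\le k\le K$,
$$\omega(r_j,\bar h_k)\le12\kappa k+\frac4\theta\,4^k2^{-j}.$$
For $j=0$, use $D_h\le4$ and $w\ge\theta$. For $k=0$ we have $\bar h_0<1$, so the left side is $0$. Otherwise, (3) and $12\kappa K\le1$ give
$$\omega(r_{j+1},\bar h_k)\le12\kappa(k-1)+10\kappa+2\kappa+\frac4\theta\,4^k2^{-j}\Bigl(\frac14+2\kappa\Bigr).$$
As $\kappa\le1/8$, this completes the induction. Finally, $r_J=L/4$ and $\bar h_K=H$, so $\omega(L/4,H)\le\delta/4+\delta/4$. ∎

## 4 From Shifts to Frames

We now prove Thm. 1. Fix
$$\eta=\frac{\varepsilon}{4T},\qquad\zeta=\frac{\eta^2}8,\qquad\beta=\frac{\varepsilon}{16g(3q+2)^2\log_2N}.$$
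Take $M$ and $\Lambda$ from Lem. 3 for $\theta=\eta/4$ and $\delta=\beta/8$. Let $d$ be least with $2^{d+1}/(d+1)!\le\zeta/4$, so that $d=O(\log(T/\varepsilon))$. Put
$$M_1=M^{9q+6},\qquad L_0=\Lambda(d+1)M_1 .$$
Then $(4q+2)M\le L_0=\Gamma^{O(q^3)}$.

### 4.1 Placing the Windows

Call a zone *short* if its enclosing breakpoints are less than $4L_0$ apart, and *long* otherwise. For a long zone, bisect the interval between its breakpoints at an integer. Keep bisecting the leftmost and the rightmost part as long as the part has length at least $4L_0$.

We obtain points $z_0<z_1<\dots<z_{k+1}$, where $z_0$ and $z_{k+1}$ are the breakpoints and $k\le2\log_2N$. All gaps are at least $2L_0$, the two outer gaps are below $4L_0$, and adjacent gaps differ by a factor of at most $3$.

For $1\le j\le k$, let $W_j$ be the window with center $z_j$ and radius
$$L_j=\bigl\lfloor\tfrac12\min(z_j-z_{j-1},\,z_{j+1}-z_j)\bigr\rfloor\ge L_0,$$
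and let $I_j=Q\times[z_{j-1},z_{j+1}]$. The *inner* states of $I_j$ are those whose counter lies strictly between $z_{j-1}$ and $z_{j+1}$.

### 4.2 Paying for the Seams

**Lemma 4.** *There is a function $G$ with values in $[0,2]$ and slack $\eta$ at all nonterminal states such that*
$$G(\mathsf{bad})\ge1,\qquad G(\mathsf{safe})=0,\qquad G(s_I)\le V(s_I)+\varepsilon/2.$$
*Moreover, for each window $W_j$ of each long zone there are a modulus $m_j\le M^{3q+2}$ and a function $G_j$ such that:*

1. *$0\le G_j\le G$, and $G_j=G$ outside $W_j$;*
2. *$G_j$ has slack $\zeta$ at all nonterminal states;*
3. *$G_j(i,z_j+h)\le G(i,z_j+h')-\eta/4$ for all $i\in Q$ and $h,h'\in m_j\mathbb Z\cap[0,L_j/\Lambda]$.*

*Proof.* Let $R(s)\le T$ be the maximal expected number of steps from $s$ to a terminal state. Since $R=1+\Phi R$, the function $V'=V+\eta R$ has slack $\eta$ at all nonterminal states. Also $V\le V'\le V+\varepsilon/4$.

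Let $\mathcal K$ be the set of all midpoints $(V'(s)+V'(s'))/2$, where $s,s'$ are exits of a common window. Then $\beta|\mathcal K|\le\varepsilon/8$. Define
$$\varphi(v)=v+\beta\sum_{y\in\mathcal K}\min(v,y),\qquad G=\varphi\circ V'.$$
The function $\varphi$ is concave, $\varphi(0)=0$, and its slopes lie in $[1,1+\varepsilon/8]$. By Jensen's inequality, $G$ has slack $\eta$. The other claims on $G$ follow from $V'\le G\le(1+\varepsilon/8)V'$.

Fix $W=W_j$ and $x'\in W$, and put $v_0=V'(x')$. Let $\psi$ be the supporting line of $\varphi$ at $v_0$ in which the term $\min(v,y)$ gets slope $1$, $\frac12$, or $0$ according to whether $v_0<y$, $v_0=y$, or $v_0>y$. Choose an exit $c$ for which $V'(c)$ is closest to $v_0$.

For any exit $s$, the midpoint $y$ of $V'(s)$ and $V'(c)$ lies weakly between $v_0$ and $V'(s)$. The term for this $y$ alone gives
$$\psi(V'(s))-G(s)\ge\tfrac\beta2|V'(s)-y|=\tfrac\beta4|V'(s)-V'(c)|\ge\delta|G(s)-G(c)|.$$
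Under every scheduler, the expected value of $V'$ at the first exit from $x'$ is at most $v_0-\eta$. The line $\psi$ has slope at least $1$, and $\psi(v_0)=G(x')$. Hence
$$G(x')\ge\mathrm{Sol}\bigl(G+\delta|G-G(c)|\bigr)(x')+\eta.\tag{5}$$

For each exit $c$, apply Lem. 3 to $u=(G-G(c))/4$ and $b=|u|+\eta/4$. Let $m_j$ be the product of the $3q+2$ resulting moduli. Take $x=(i,z_j+h)$ and $x'=(i,z_j+h')$ as in item 3, and let $c$ be the exit chosen for $x'$. The operator $\mathrm{Sol}$ commutes with increasing affine maps, so Lem. 3 and (5) give
$$\mathrm{Sol}(G)(x)\le\mathrm{Sol}\bigl(G+\delta|G-G(c)|\bigr)(x')+\delta\eta\le G(x')-\eta/2.\tag{6}$$

Let $U$ equal $\mathrm{Sol}(G)$ on $W$ and $G$ elsewhere. By comparison, $0\le U\le G$. The function $U$ has slack $0$ on $W$ by definition, and at all other nonterminal states by lowering. Set
$$G_j=(1-\eta/8)\,U+(\eta/8)\,G.$$
Item 1 is clear, and item 2 follows by averaging. Item 3 follows from (6) and $G_j\le U+\eta/4$. ∎

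### 4.3 Averaging and Gluing

Consider a long zone. For $1<j<k$, put
$$\pi_j=m_{j-1}m_jm_{j+1}\le M_1,\qquad H_j=\frac{\min(L_{j-1},L_j,L_{j+1})}\Lambda,\qquad\ell_j=\Bigl\lfloor\frac{H_j}{(d+1)\pi_j}\Bigr\rfloor\ge1 .$$
Let $h_j$ be the random shift $\pi_j(\xi_0+\dots+\xi_d)$, where the $\xi_r$ are independent and uniform on $\{0,\dots,\ell_j-1\}$. Thus $0\le h_j\le H_j$. For $j\in\{1,k\}$, put $h_j=0$. Define
$$\tilde G_j(x)=\mathbb E\,G_j(x+h_j)\qquad(x\in I_j\cup E).$$
For $1<j<k$, the shifted states stay inside the zone. By shifting and averaging, every $\tilde G_j$ has slack $\zeta$ at the inner states of $I_j$.

**At a seam, the function centered there is smaller.** Let $j'=j\pm1$ with $1\le j,j'\le k$, and let $x=(i,z_{j'})$. The state $x+h_j$ lies outside $W_j$, so $\tilde G_j(x)=\mathbb E\,G(x+h_j)$. Both $h_j$ and $h_{j'}$ lie in $m_{j'}\mathbb Z\cap[0,L_{j'}/\Lambda]$. Item 3 of Lem. 4 therefore yields
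$$\tilde G_{j'}(x)\le\tilde G_j(x)-\eta/4.\tag{7}$$

In long zones, let $F^\circ(x)=\min\{\tilde G_j(x):x\in I_j\}$. At all other states, let $F^\circ=G$.

**Lemma 5.** *$F^\circ$ has slack $\zeta$ at all nonterminal states.*

*Proof.* Let $x$ lie in a long zone. By (7), the minimum defining $F^\circ(x)$ is attained by a $j$ for which $x$ is an inner state of $I_j$. We have $F^\circ\le\tilde G_j$ on $I_j\cup E$, which contains all successors of $x$. So lowering applies.

Otherwise $F^\circ(x)=G(x)$. A successor of $x$ in a long zone lies in $I_1$ or $I_k$, where $F^\circ\le G$ because $h_1=h_k=0$. At the other successors, $F^\circ=G$. Lowering applies again. ∎

### 4.4 Interpolating

*Proof of Thm. 1.* We approximate each function in the definition of $F^\circ$ within $\zeta/2$ by clauses. At breakpoints, in short zones, and for $\tilde G_1$ and $\tilde G_k$, we use one constant clause per state. This takes $O(qgL_0)$ clauses.

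Let $1<j<k$. Split each residue class modulo $\pi_j$ in $[z_{j-1},z_{j+1}]$ into consecutive progressions of $\ell_j$ points, the last possibly shorter. Fix a control state $i$ and one such progression, starting at $n_0$. Put $f(t)=\tilde G_j(i,n_0+t\pi_j)$.

Taking the forward difference $\Delta$ of a moving average of length $\ell_j$ gives $1/\ell_j$ times a difference of two values. The function $f$ is a $(d+1)$-fold moving average of a function with values in $[0,2]$. Hence
$$|\Delta^{d+1}f|\le(2/\ell_j)^{d+1}.$$
If the progression has at most $d+1$ points, we interpolate exactly. Otherwise we use Newton's polynomial $\sum_{r\le d}\binom tr\Delta^rf(0)$. Its error at a point $t<\ell_j$ of the progression is at most
$$\binom t{d+1}(2/\ell_j)^{d+1}\le\frac{2^{d+1}}{(d+1)!}\le\frac\zeta4 .$$
Rounding the Newton coefficients to precision $\zeta/(4(d+1)N^d)$ adds at most $\zeta/4$ and gives the claimed bit length.

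The interval $[z_{j-1},z_{j+1}]$ has length $O(\Lambda H_j)$, and $\pi_j\ell_j\ge H_j/(2d+2)$. Thus $\tilde G_j$ takes $O(qM_1\Lambda d)$ clauses. There are $O(g\log N)$ windows, so the total is $\Gamma^{O(q^3)}$.

Let $F$ be the frame of these clauses. At nonterminal states, $F=\min(1,\hat F)$ for a function $\hat F$ with $|\hat F-F^\circ|\le\zeta/2$. At terminal states, $F\le F^\circ$. By Lem. 5, $F^\circ\ge\zeta$ at nonterminal states, so $F\ge0$. Inductivity is trivial where $F=1$. At every other nonterminal state,
$$\Phi F\le\Phi F^\circ+\zeta/2\le F^\circ-\zeta/2\le F.$$
Finally, $F(s_I)\le G(s_I)+\zeta/2\le V(s_I)+\varepsilon$. ∎

## 5 Computing the Bound

The construction uses $V$ only to choose coefficients and moduli. The coefficients can be found by linear programming. To avoid guessing the moduli, we allow a sum over all of them.

**Theorem 2.** *Given a one-counter MDP with rational probabilities and binary breakpoints, a valid runtime bound $T$, and $\varepsilon$, one can compute a number in $[V(s_I),V(s_I)+\varepsilon]$ in time polynomial in the input length and $\Gamma^{q^3}$.*

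*Proof.* Compute the parameters and windows of Sect. 4. We set up a linear program with the following unknowns.

- A table $f$ on all states outside long zones, with $f(\mathsf{bad})=1$ and $f(\mathsf{safe})=0$.
- For $j\in\{1,k\}$ in each long zone, a table $f_j$ on $I_j\cup E$.
- For $1<j<k$ and each $\pi\le M_1$, a function $f_{j,\pi}$ on $I_j\cup E$. It has free values on $E$. For each control state, it is a polynomial of degree at most $d$ on each progression that Sect. 4.4 would use if $\pi_j=\pi$. We put $f_j=\sum_\pi f_{j,\pi}$.

We minimize $f(s_I)$ subject to these constraints.

1. Each $f_j$ agrees with $f$ where both are defined.
2. Each table $f_j$ and each $f_{j,\pi}$ has slack $0$ at the inner states of $I_j$.
3. $f_{j'}(i,z_{j'})\le f_j(i,z_{j'})$ for all $i$ and all adjacent window indices $j,j'$.
4. $f$ has slack $0$ at its nonterminal states, where successors in a long zone are evaluated by the adjacent table.

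Sums preserve slack $0$. So, as in Lem. 5, any feasible point yields a function with slack $0$ at all nonterminal states. By comparison, $f(s_I)\ge V(s_I)$.

Conversely, use $G$, $G_1$, and $G_k$ for the tables and the interpolants of Sect. 4.4 for $f_{j,\pi_j}$. Lower their values at $\mathsf{bad}$ to $1$, and set all other summands to $0$. The slack $\zeta$ and the margin in (7) absorb the interpolation errors. This point is feasible and has objective value at most $V(s_I)+\varepsilon$.

There are $\Gamma^{O(q^3)}$ unknowns, and each constraint has polynomial bit length. Only the constraints on the $f_{j,\pi}$ in item 2 are too many to list. Fix an action and a residue class modulo $\pi$. Split the class wherever $n-1$, $n$, or $n+1$ enters a new progression. On each part, the constraints say that one univariate polynomial is nonnegative at all integers of an interval. Real root isolation finds a violation, if there is one, in polynomial time. A rational linear program with such a separation procedure is solvable in polynomial time by the ellipsoid method [7]. ∎

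The certificate computed here is a minimum of *sums* of guarded polynomials, a slightly larger format than Def. 2.

## 6 Limits of Generalization

For two counters, we let a clause consist of a control state, a product of two arithmetic progressions, and a bivariate polynomial. Size is measured by total degree.

**Theorem 3.** *Each of the following holds for infinitely many $N$.*

**(a) Linear clauses do not suffice.** *There is a one-counter Markov chain with $q=1$, $g=4$, and $T\le N^2$ in which one quadratic clause proves $1/4$, but every proof of $1/2$ by clauses of degree at most one has at least $N/64$ clauses.*

**(b) The runtime matters.** *There is a one-counter Markov chain with $q=2$, $g=3$, $T=O(2^N)$, and $V(s_I)=1/2$ in which every proof of $3/4$ has size $\Omega(N/\log N)$.*

**(c) Two counters are too many.** *There is a two-counter MDP with fixed control, a fixed number of comparisons, $T=O(N)$, and $V(s_I)=0$ in which every proof of any $\lambda<1$ has size $\Omega(N^{\log_32})$.*

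The proofs are in App. A.2. Part (a) concerns a symmetric random walk that occasionally stops. It shows that replacing a polynomial by a piecewise linear function, as the hybrid generalization of [3] does, can turn one clause into $\Omega(N)$ clauses, however the replacement is chosen. Part (b) shows that a polynomial dependence on $\log T$ is necessary in Thm. 1.

## 7 Conclusion

For terminating one-counter MDPs with fixed control, interpolation along the counter is expressive enough to give frames polylogarithmic in counter range and runtime. Our frames combine logarithmic degree, residue guards, and intervals that shrink geometrically towards the compared constants. We do not claim that the heuristics of PrIC3 find them, and the exponent $O(q^3)$ is far from practical. It remains open whether quadratic clauses achieve a bound of the same form, and whether the termination assumption can be relaxed to admit end components.

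## A Omitted Proofs

### A.1 Proof of Lemma 2

The function $f(y)=y\ln(y/\theta)-y$ is nondecreasing on $[\theta,5]$. Applying $\ln s\ge1-1/s$ to $s=\sqrt{y'/y}$ gives
$$f(y')-f(y)-f'(y)(y'-y)=y'\ln(y'/y)-y'+y\ge(\sqrt{y'}-\sqrt y)^2 .$$
Since $f'\ge0$ and $(Y_t)$ is a submartingale,
$$\sum_t\mathbb E\bigl(\sqrt{Y_t}-\sqrt{Y_{t-1}}\bigr)^2\le\mathbb Ef(Y_k)-\mathbb Ef(Y_0)\le\ln(5/\theta)\,\mathbb EY_k .$$
The last step uses $f(Y_0)\ge-Y_0$ and $\mathbb EY_0\le\mathbb EY_k$. Moreover,
$$\sum_t\mathbb E\bigl(\sqrt{Y_t}+\sqrt{Y_{t-1}}\bigr)^2\le4k\,\mathbb EY_k.$$
The Cauchy–Schwarz inequality concludes the proof. ∎

### A.2 Proof of Theorem 3

*Part (a).* Let $N\ge6$ be even and $\gamma=16/N^2$. The counter starts at $N/2$. At $0$ and $N$, the chain jumps to $\mathsf{bad}$. Elsewhere it jumps to $\mathsf{safe}$ with probability $\gamma$, and otherwise moves by $\pm1$ with equal probabilities.

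Write $x_n=2n/N-1$. The function $p(n)=\frac14+\frac34x_n^2$ equals $1$ at both ends and satisfies
$$(1-\gamma)\,\frac{p(n-1)+p(n+1)}2=(1-\gamma)\Bigl(p(n)+\frac3{N^2}\Bigr)\le p(n).$$
So it proves $1/4$.

Now let $F$ be the frame of a proof of $1/2$ by linear clauses. Inductivity gives $F(0)=F(N)=1$ and
$$F(n-1)+F(n+1)-2F(n)\le2\gamma.\tag{8}$$
We count contact points, as in the Aleksandrov–Bakelman–Pucci estimate. For $|t|<1/4$, let $n$ minimize $F(n)-x_n^2/4-tx_n$ over $\{0,\dots,N\}$. This expression is at most $1/2$ at $N/2$ and exceeds $1/2$ at both ends. Hence $0<n<N$ and $F(n)<1$, so some clause attains $F(n)$.

Suppose that $n$ has neighbors $n\pm a$ in the progression of that clause. Linearity gives $F(n-a)+F(n+a)\le2F(n)$. This contradicts minimality, because $-x_n^2/4$ is strictly concave. So every minimizer is the first or last point of the progression of some clause.

By (8), the values $t$ for which a fixed $n$ is a minimizer lie in an interval of length at most $(N/2)\cdot2\gamma=16/N$. There are thus at least $N/32$ minimizers and at least $N/64$ clauses.

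*Part (b).* We use a variant of the chain of Haddad and Monmege [8]. Let $Q=\{1,2\}$ and $s_I=(1,0)$.

- From counter value $0$, move to $(1,1)$ or $(2,1)$ with equal probabilities.
- From $(i,n)$ with $0<n<N$, move to $(i,n+1)$ or jump to $s_I$ with equal probabilities.
- From $(1,N)$ jump to $\mathsf{bad}$, and from $(2,N)$ to $\mathsf{safe}$.

Then $T=O(2^N)$, and $V(s_I)=1/2$ by symmetry.

Let $F$ be the frame of a proof of $3/4$, and put $a_i(n)=F(i,n)-F(s_I)$. Inductivity gives $a_i(n+1)\le2a_i(n)$ for $0<n<N$, as well as $a_1(1)+a_2(1)\le0$. Also $a_1(N)\ge1/4$ and $a_2(N)\ge-1$. Hence $a_1(1)\le-a_2(1)\le2^{1-N}$, and
$$2^{n-N}/4\le a_1(n)\le2^{n-N}\qquad(1\le n\le N).\tag{9}$$
For $1\le n\le N-3$ we get $F(1,n)<1$, so this value is attained by a clause.

We claim that a polynomial of degree at most $d$ agrees with $a_1$ at no more than $(d+1)s$ of these points, where $s=\lceil8(1+\ln(d+1))\rceil$. Otherwise it agrees at points $n_0<\dots<n_{d+1}$ with gaps of at least $s$. Put $\Delta_k=n_{d+1}-n_k\ge8(d+1-k)$. In Lagrange's extrapolation from $n_0,\dots,n_d$ to $n_{d+1}$, the weight of $n_k$ has absolute value at most
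$$\prod_{l\le d,\ l\ne k}\Bigl(1+\frac{\Delta_k}{s|k-l|}\Bigr)\le e^{\Delta_k/4}.$$
By (9), $a_1(n_k)\le4\cdot2^{-\Delta_k}a_1(n_{d+1})$. Dividing the extrapolation formula by $a_1(n_{d+1})$ yields the contradiction
$$1\le4\sum_{k\le d}e^{\Delta_k/4}2^{-\Delta_k}\le4\sum_{r\ge1}e^{-3.5r}<1.$$
So either some clause has degree at least $N$, or $N-3$ is at most $O(\log N)$ times the size of the proof.

*Part (c).* Let $N=3^k$. The program starts with $x=1$. While $0<x<N/3$, it nondeterministically replaces $x$ by $3x$ or $3x+1$. It then enters a control state $\mathsf{check}$. From there it repeatedly divides $x$ by $3$. It jumps to $\mathsf{bad}$ on remainder $2$, and to $\mathsf{safe}$ when $x=0$.

Multiplication and division use the second counter $y$ in the standard way and leave it at $0$. Overflows lead to $\mathsf{safe}$. The durations of successive operations change geometrically, so $T=O(N)$. The state $\mathsf{bad}$ is unreachable.

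Let $F$ be the frame of a proof of $\lambda<1$, and let $X=\{x:F(\mathsf{check},x,0)<1\}$. All actions are deterministic, so $F\le\lambda$ at all reachable states. Thus $|X|\ge2^{k-1}$. Since $F\ge V$, no element of $X$ has a ternary digit $2$. Hence $X$ contains no three-term arithmetic progression [6]: in $x+x''=2x'$ no carries occur, which forces $x=x'=x''$.

Restrict a clause of degree $d$ to $y=0$. The points of its progression at which it is below $1$ form at most $d+1$ arithmetic progressions inside $X$. There are thus at most $2(d+1)$ such points. Together these points cover $X$, so the proof has size at least $2^{k-2}=N^{\log_32}/4$. ∎
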